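\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newenvironment{remark}{\par\medskip\noindent\textbf{Remark~}}{\hfill$\blacksquare$\par\medskip}
\newenvironment{example}{\par\medskip\noindent\textbf{Example~}}{\hfill$\blacksquare$\par\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\SWAP}{\mathrm{SWAP}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
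\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\Qss}{Q_{\mathrm{ss}}}
\newcommand{\Pss}{P_{\mathrm{ss}}}

\begin{document}

\title{``Pretty strong'' converse for finite-dimensional quantum channels assisted by symmetric side channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the quantum capacity with symmetric side channels, $\Qss$, obeys a ``pretty strong'' converse for every finite-dimensional channel. This answers a question of Morgan and Winter. If $n$ uses of the channel are assisted by a symmetric or anti-degradable channel of arbitrarily large dimension, then a code with error (purified distance) $\epsilon<1/\sqrt2$ carries at most $n\Qss+O(\sqrt n)$ qubits. The implied constant depends only on $\epsilon$ and the input dimension of the given channel, and the threshold $1/\sqrt2$ is optimal. For degradable channels $\Qss$ is the ordinary quantum capacity, so the theorem of Morgan and Winter is a special case. With $k$-extendible side channels the threshold becomes $\sqrt{1-1/k}$.

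For private communication with symmetric side channels, at error $\epsilon>0$ and privacy $\delta>0$, we find two thresholds. The optimal rate is the assisted private capacity if $\epsilon^2+\delta^2<\frac12$, it is $2\Qss$ if $\frac12<\epsilon^2+\delta^2<1$, and it is infinite if $\epsilon^2+\delta^2\ge1$.
\end{abstract}

\section{Introduction}
A coding theorem locates the rate at which communication with vanishing error stops being possible. It leaves open whether a sender who accepts a fixed error can do better, and a strong converse asserts that she cannot. For the quantum capacity this was long unresolved. Morgan and Winter~\cite{MW} showed that for $n$ uses of a degradable channel $\cN$, the largest size of an entanglement-generating code with error $\epsilon$ satisfies
\begin{equation}\label{eq:MW}
 \log N_E(n,\epsilon)\le nQ^{(1)}(\cN)+O\bigl(\sqrt{n\log n}\bigr)
 \qquad\text{if }\epsilon<\tfrac1{\sqrt2}.
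\end{equation}
Here $Q^{(1)}$ is the maximal coherent information, which for these channels is the capacity~\cite{DS}. They named this a ``pretty strong'' converse, and proved a companion for private codes whose error $\epsilon$ and privacy $\delta$ obey $\epsilon+2\delta<1/\sqrt2$.

For unassisted memoryless channels, the restriction on the error has since been removed. This was done for generalized dephasing channels in~\cite{TWW}, for degradable and anti-degradable channels by Kondra \emph{et al.}~\cite{Kondra}, and for all finite-dimensional channels by Cheng and Tomamichel~\cite{CT} and by Beigi and Tomamichel~\cite{BT}. The private capacity is treated in~\cite{WildeP,CHT,BT}, and second-order asymptotics for the erasure channel in~\cite{WildeE}.

There is another way to extend Eq.~\eqref{eq:MW}, which these results do not reach. Smith, Smolin and Winter~\cite{SSW} let the sender use, free of charge, any channel that treats receiver and environment symmetrically. Such a side channel has no quantum capacity of its own. The assisted capacity $\Qss(\cN)$ has an additive single-letter formula for \emph{every} $\cN$, although with auxiliary systems of unbounded size. It equals $Q^{(1)}(\cN)$ for degradable channels, and can exceed the unassisted capacity for others~\cite{SY}. In the conclusion of~\cite{MW}, Morgan and Winter pointed out that the strong converse is false in this model, and asked whether the pretty strong converse holds. The difficulty is that the side channel may be arbitrarily large and need not be a tensor power.

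We show that the answer is yes. For every finite-dimensional channel $\cN$ with input $A$, every $n$, and every $\epsilon<1/\sqrt2$, the largest size of an assisted code obeys
\begin{equation}\label{eq:intro}
 \log N_{\mathrm{ss}}(n,\epsilon)\le n\Qss(\cN)+11(\log|A|)\sqrt{n\lambda}+\lambda,
 \qquad \lambda=\log\frac1{1-2\epsilon^2}.
\end{equation}
Compared with Eq.~\eqref{eq:MW}, degradability is not assumed, the side channel is free, and the correction is of order $\sqrt n$ with a universal constant. Both the rate and the error threshold are optimal for every channel. We also determine the assisted private rate for all $\epsilon,\delta>0$ with $\epsilon^2+\delta^2\ne\frac12$. Even for a degradable channel of positive capacity the answer has an intermediate step: the rate first doubles, and only then becomes infinite.

The proofs start from the fact that a code works equally well with either output of a symmetric side channel. If its squared fidelity exceeds $\frac12$, the two ways of decoding must overlap. We bound this overlap by exchanging output and environment of $\cN$ one use at a time, and control each exchange by complex interpolation. Only the dimension $|A|$ enters this step.

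Section~\ref{sec:codes} introduces codes and side channels, and Section~\ref{sec:converses} explains which converses can be expected. In Section~\ref{sec:exchange} we put the single-letter formulas into the form we need. Section~\ref{sec:main} contains the main result (Theorem~\ref{thm:Q}), and Section~\ref{sec:private} its private counterpart (Theorem~\ref{thm:P}). Both rest on an overlap bound, proved in Section~\ref{sec:overlap} with the help of two lemmas whose proofs are in the appendix. Section~\ref{sec:conclusion} lists open problems and the sources of the techniques.

\section{Quantum channel capacities with side channels}
\label{sec:codes}
All Hilbert spaces are finite-dimensional, $\log$ is to base $2$, and $H$ is the von Neumann entropy. The inner product $\ip{u}{v}$ is antilinear in $u$. For a vector $v$, not necessarily normalized, $v^Y$ is the reduction of $\proj v$ to the system $Y$. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$.

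Throughout, $\cN:\cL(A)\to\cL(B)$ is a channel (cptp map) with $|A|\ge2$ and Stinespring isometry $U:A\to B\ox E$. We put
\[
 \ell:=\log|A|\ge1,\qquad \pi:=UU^\dagger,\qquad \Pi:=\pi^{\ox n}.
\]

A side channel $\cM$ with output $S$ is \emph{symmetric} if it has a Stinespring isometry $W$ into $S\ox S'$, $S'\simeq S$, with $\SWAP\,W=W$. It is \emph{$k$-extendible} if some channel with output $S_1\ox\dots\ox S_k$ has all its $k$ marginals equal to $\cM$. The $2$-extendible channels are the anti-degradable ones. They include the symmetric channels, also in the wider sense of~\cite{MW}. Since our converses hold for all anti-degradable side channels, the choice between the two notions of symmetry does not affect the results.

We use the error criteria of~\cite{MW}. An \emph{entanglement-generating code} of size $N$ for a channel $\cT$ consists of a state $\phi$ of a system $X$ and the input of $\cT$, and a decoding channel $\cD$ with output $\widehat X$, where $|X|=|\widehat X|=N$. It has error at most $\epsilon$ if
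\[
 \tr\bigl[\Phi\,(\id\ox\cD\circ\cT)(\phi)\bigr]\ge1-\epsilon^2,
\]
where $\Phi$ is the maximally entangled state of $X\widehat X$. A code that transmits quantum states also generates entanglement, so upper bounds on $N$ apply to both tasks. Let $N_E(n,\epsilon)$ be the largest size for $\cT=\cN^{\ox n}$. Let $N_{\mathrm{ss}}(n,\epsilon)$ and $N_k(n,\epsilon)$ be the suprema of the sizes for $\cT=\cN^{\ox n}\ox\cM$, over all symmetric and all $k$-extendible $\cM$, respectively. Then $N_{\mathrm{ss}}\le N_2$, and $N_E\le N_k$ for every $k$.

A \emph{private code} of size $M$ for $\cT$ consists of input states $\rho_1,\dots,\rho_M$ and a POVM $(\Lambda_x)_{x=1}^M$. It has error at most $\epsilon$ and privacy at most $\delta$ if, for some state $\sigma$,
\begin{equation}\label{eq:private-def}
 \frac1M\sum_x\sqrt{\tr\cT(\rho_x)\Lambda_x}\ge\sqrt{1-\epsilon^2},
 \qquad
 \frac1M\sum_xF\bigl(\cT^c(\rho_x),\sigma\bigr)\ge\sqrt{1-\delta^2}.
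\end{equation}
Here $\cT^c$ is a complementary channel; it does not matter which. We write $M_{\mathrm{ss}}(n,\epsilon,\delta)$ and $M_2(n,\epsilon,\delta)$ for the suprema of the sizes for $\cN^{\ox n}\ox\cM$, over symmetric and over anti-degradable $\cM$, respectively.

Let $Q^{(1)}(\cT)$ be the maximal coherent information of $\cT$. Let $P^{(1)}(\cT)$ be the supremum, over input ensembles, of the Holevo information of the output minus that of the environment. Define
\[
 \Qss(\cN):=\sup_{\cM\text{ symmetric}}Q^{(1)}(\cN\ox\cM),\qquad
 \Pss(\cN):=\sup_{\cM\text{ symmetric}}P^{(1)}(\cN\ox\cM).
\]
Both are non-negative. We quote three results, none of which is used in the proofs of Theorems~\ref{thm:Q} and~\ref{thm:P}.
\begin{enumerate}
\item \emph{Quantum coding}~\cite{Lloyd,Shor,Devetak}. For $r<Q^{(1)}(\cT)$ there are entanglement-generating codes for $\cT^{\ox n}$ of size at least $2^{nr}$ whose error tends to $0$.
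\item \emph{Wiretap coding}~\cite{Devetak,CWY}. Let $\{p_y,\omega_y^{\sB\sE}\}$ be a finite ensemble and $r<I(Y:\sB)-I(Y:\sE)$. Then at least $2^{nr}$ messages can be encoded into probability distributions on strings $y^n$ so that two quantities tend to $0$: the average probability of error in decoding from $\sB^n$, and the average trace distance of the state of $\sE^n$ from a state independent of the message.
\item \emph{Assisted capacities}~\cite{SSW,Smith}. The capacities with symmetric side channels, for vanishing error and privacy parameters, are $\Qss$ and $\Pss$. For degradable $\cN$ both equal $Q^{(1)}(\cN)$.
\end{enumerate}

\section{Weak and strong converse with side channels}
\label{sec:converses}
The converses of~\cite{SSW,Smith} are weak: they reach $\Qss$ and $\Pss$ only as the error tends to zero. The following examples limit how far they can be improved. The first is from~\cite{MW} when $k=2$.

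\begin{example}
\emph{(Erasure side channels).} Hand the input to one of $k$ receivers chosen at random, and give the others an erasure symbol. Each marginal is an erasure channel that transmits with probability $1/k$, so this channel is $k$-extendible. For $k=2$ it is symmetric. Sending half of a maximally entangled state through it gives squared fidelity at least $1/k$ in any dimension. Hence, for all $\cN$ and $n$,
\begin{equation}\label{eq:infinite}
 N_{\mathrm{ss}}(n,\epsilon)=\infty\ \text{ if }\epsilon^2\ge\tfrac12,
 \qquad
 N_k(n,\epsilon)=\infty\ \text{ if }\epsilon^2\ge1-\tfrac1k.
\end{equation}
\end{example}

\begin{example}
\emph{(Public announcement).} The isometry $\ket i\mapsto\ket i\ket i$ defines a symmetric channel. To send the message $x$, feed it the state
\begin{equation}\label{eq:tau}
 \tau_x=t\proj{*}+(1-t)\proj x,
\end{equation}
where $\ket*$ is an additional basis vector. The error is at most $\sqrt t$, and the choice $\sigma=\proj*$ shows that the privacy is at most $\sqrt{1-t}$. Thus $M_{\mathrm{ss}}(n,\epsilon,\delta)=\infty$ if $\epsilon^2+\delta^2\ge1$.
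\end{example}

\begin{remark}
For a fixed side channel $\cM_0$, the theorems of~\cite{CT,BT} give a strong converse for $(\cN\ox\cM_0)^{\ox n}$. Their constants depend on the dimensions of $\cM_0$, and Eq.~\eqref{eq:infinite} shows that no bound forcing the fidelity to zero can be uniform in $\cM_0$. So these theorems do not control the supremum over side channels at a given block length.
\end{remark}

\section{Exchanging output and environment}
\label{sec:exchange}
We treat quantum and private communication together. Consider a space $X\ox K\ox\sB\ox\sE$, where $X$ has a fixed orthonormal basis, and write its vectors as $v=\sum_x\ket x\ox v_x$. We call the ordered pair $\sB:\sE$ a \emph{cut}. The receiver holds $\sB$, the eavesdropper holds $\sE$, and $K$ purifies the signal states. For a unit vector $\omega$ let
\[
 J(\sB:\sE)_\omega:=I(X:\sB)-I(X:\sE),
\]
evaluated after measuring $X$. If $|K|=1$, then $\omega_x^\sB$ and $\omega_x^\sE$ have the same non-zero eigenvalues. In that case $J(\sB:\sE)_\omega=H(\sB)-H(\sE)$ is the coherent information $-H(X|\sB)_\omega$ of the unmeasured state.

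The next lemma restates the formulas of~\cite{SSW,Smith}. It identifies the assisted capacity as half of the largest decrease of $J$ when $B$ and $E$ trade places.

\begin{lemma}\label{lem:formula}
Let $\omega$ range over the unit vectors of $XKBESS'$ with $\pi\omega=\omega$, for all dimensions of $X,K,S,S'$. Then
\[
 \sup_\omega\bigl[J(BS:ES')_\omega-J(ES:BS')_\omega\bigr]=2\Pss(\cN).
\]
Under the restriction $|K|=1$, the supremum is $2\Qss(\cN)$.
\end{lemma}
\begin{IEEEproof}
The bracket equals $J(BS:ES')+J(BS':ES)$. If $S$ and $S'$ are the output and environment of a symmetric channel, the two terms are equal. This proves ``$\ge$''.

Conversely, given $\omega$, pad $S$ and $S'$ to the same dimension and apply to them the isometry
\[
 W=\tfrac1{\sqrt2}\bigl(\1\ox\ket{01}+\SWAP\ox\ket{10}\bigr).
\]
The receiver gets the first system and the first flag qubit, and the environment gets the rest. This \emph{random swap channel} is symmetric. On either side the flag is a uniform classical bit independent of $X$. Hence the resulting value of $J$ is $\frac12[J(BS:ES')+J(BS':ES)]$, which proves ``$\le$''.
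\end{IEEEproof}

\section{Pretty strong converse}
\label{sec:main}
For $\lambda\ge0$ we abbreviate
\[
 \Delta_n(\lambda):=11\,\ell\sqrt{n\lambda}+\lambda .
\]

\begin{theorem}\label{thm:Q}
Let $\cN:\cL(A)\to\cL(B)$ be any finite-dimensional channel, with $\ell=\log|A|\ge1$, and let $\cM$ be a $k$-extendible channel, $k\ge2$. Every entanglement-generating code for $\cN^{\ox n}\ox\cM$ of size $N$ and error at most $\epsilon$ satisfies, for all $0\le s\le1$,
\begin{equation}\label{eq:fidelity}
 1-\epsilon^2\le\frac1k+\frac{k-1}k\,2^{-s(\log N-n\Qss(\cN))+29s^2\ell^2n}.
\end{equation}
Consequently, for $\epsilon<\sqrt{1-1/k}$ and every $n$,
\begin{equation}\label{eq:size}
 \log N_k(n,\epsilon)\le n\Qss(\cN)+\Delta_n(\lambda),
 \qquad\lambda=-\log\Bigl(1-\frac{k}{k-1}\epsilon^2\Bigr).
\end{equation}
\end{theorem}

The case $k=2$ gives Eq.~\eqref{eq:intro}. Tensor powers of a symmetric channel are symmetric, so quantum coding for $\cN\ox\cM$ achieves all rates below $\Qss(\cN)$. With Eq.~\eqref{eq:infinite}, this determines the assisted rate at every positive error.

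\begin{corollary}\label{cor:Q}
For every finite-dimensional channel $\cN$,
\[
 \lim_{n\to\infty}\frac1n\log N_{\mathrm{ss}}(n,\epsilon)=
 \begin{cases}
  \Qss(\cN)&\text{if }0<\epsilon<1/\sqrt2,\\
  \infty&\text{if }\epsilon\ge1/\sqrt2.
 \end{cases}
\]
If $\cN$ is degradable and $k\ge2$, then $\frac1n\log N_k(n,\epsilon)$ tends to $Q^{(1)}(\cN)$ for $0<\epsilon<\sqrt{1-1/k}$, and is infinite for $\epsilon\ge\sqrt{1-1/k}$.\hfill$\blacksquare$
\end{corollary}

For the proof we need a way to say that a vector is decodable on one side of a cut and hidden from the other.

\begin{definition}\label{def:C}
The set $\cC(\sB:\sE)$ consists of the vectors $v\in X\ox K\ox\sB\ox\sE$ that can be written as $v_x=D_x\theta_x$. Here $D_x:\widetilde\sB\to\sB$ are operators on some auxiliary space $\widetilde\sB$, the $\theta_x$ are vectors in $K\ox\widetilde\sB\ox\sE$, and we require
\[
 \sum_xD_xD_x^\dagger\le\1,\qquad \theta_x^\sE\le\sigma\ \text{ for all }x,
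\]
with a state $\sigma$ that does not depend on $x$.
\end{definition}

For instance, a maximally entangled state of rank $N$ between $X$ and $\sB$ lies in $N^{-1/2}\cC(\sB:\sE)$. The next statement, proved in Section~\ref{sec:overlap}, is the core of the paper.

\begin{proposition}[Overlap bound]\label{prop:overlap}
Let $u,w\in XKB^nE^nSS'$ have norm at most $1$, and suppose that for some $a,b>0$,
\[
 u\in a\,\cC(B^nS:E^nS'),\qquad w\in b\,\cC(B^nS':E^nS).
\]
Put $R=\Qss(\cN)$ if $|K|=1$, and $R=\Pss(\cN)$ otherwise. Then for $0\le s\le1$,
\[
 |\ip{w}{\Pi u}|\le(ab)^s\,2^{n(sR+29s^2\ell^2)}.
\]
\end{proposition}

We will optimize over $s$ by the following implication, valid for $\lambda\ge0$ and real $G$:
\begin{equation}\label{eq:optimize}
 2^{-\lambda}\le2^{-sG+29s^2\ell^2n}\ \text{ for all }s\in[0,1]
 \quad\Longrightarrow\quad G\le\Delta_n(\lambda).
\end{equation}
Indeed, the hypothesis says $G\le\lambda/s+29s\ell^2n$. Take $1/s=1+\ell\sqrt{29n/\lambda}$ and use $2\sqrt{29}<11$. If $\lambda=0$, let $s\to0$.

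\begin{IEEEproof}[Proof of Theorem~\ref{thm:Q}]
Apply $U^{\ox n}$ and a $k$-extension of $\cM$ to the input state of the code. This gives a state $\rho$ of $XB^nE^nS_1\cdots S_k$ with $\Pi\rho\Pi=\rho$. Let $P=(\id\ox\cD^*)(\Phi)$, where $\cD^*$ is the adjoint of the decoder, and let $P_i$ be the copy of $P$ acting on $XB^nS_i$. Since $\cD^*$ is unital and completely positive, and each marginal of the extension is $\cM$,
\[
 0\le P_i\le\1,\qquad\tr_XP_i=\tfrac1N\1,\qquad\tr\rho P_i\ge1-\epsilon^2 .
\]

Take $|K|=1$, and let $\sB:\sE$ be any cut of $B^nE^nS_1\cdots S_k$ in which $\sB$ contains $B^nS_i$. For every unit vector $y$,
\begin{equation}\label{eq:test}
 \sqrt{P_i}\,y\in N^{-1/2}\cC(\sB:\sE).
\end{equation}
To see this, choose $\widetilde\sB=X\sB$, $D_x=\sqrt N\bra x\sqrt{P_i}$, $\theta_x=y$ and $\sigma=y^\sE$. Then $\sum_xD_xD_x^\dagger=N\tr_XP_i=\1$.

For $i\ne j$, let $S=S_j$ and let $S'$ comprise the other $k-1$ side outputs. By Eq.~\eqref{eq:test}, Proposition~\ref{prop:overlap} applies with $a=b=N^{-1/2}$ to $u=\sqrt{P_j}\,y$ and $w=\sqrt{P_i}\,y'$, for any unit vectors $y,y'$. Therefore
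\[
 \bigl\|\sqrt{P_i}\,\Pi\sqrt{P_j}\bigr\|\le\gamma:=2^{-s(\log N-n\Qss(\cN))+29s^2\ell^2n}.
\]

Consider the row operator $L=(\Pi\sqrt{P_1},\dots,\Pi\sqrt{P_k})$. The blocks of $L^\dagger L$ have norm at most $1$ on the diagonal and at most $\gamma$ off it. The norm of a block matrix is at most the norm of the scalar matrix of its block norms. Hence
\[
 k(1-\epsilon^2)\le\Bigl\|\sum_i\Pi P_i\Pi\Bigr\|=\|LL^\dagger\|=\|L^\dagger L\|\le1+(k-1)\gamma,
\]
which is Eq.~\eqref{eq:fidelity}. It can be rewritten as $1-\frac k{k-1}\epsilon^2\le\gamma$, and then Eq.~\eqref{eq:size} follows from Eq.~\eqref{eq:optimize}.
\end{IEEEproof}

\begin{remark}
The threshold is approached exponentially fast. If $\log N\ge n(\Qss(\cN)+r)$ with $0<r\le58\ell^2$, the choice $s=r/(58\ell^2)$ bounds the squared fidelity by
\[
 \frac1k+\frac{k-1}k\,2^{-nr^2/(116\ell^2)},
\]
uniformly in the side channel. An erasure side channel attains $1/k$ without using $\cN$ at all.
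\end{remark}

\begin{remark}
The rate $\Qss$ in Theorem~\ref{thm:Q} cannot be lowered for any $k$. Let a side channel apply a symmetric channel with probability $2/k$, and erase otherwise. It is $k$-extendible, since output and environment of the symmetric channel can be given to a random pair of receivers. With it, all rates below $\Qss(\cN)$ are achievable at squared fidelity $2/k-o(1)$. So for every $\cN$, the limit of $\frac1n\log N_k(n,\epsilon)$ is $\Qss(\cN)$ when $1-\frac2k<\epsilon^2<1-\frac1k$.
\end{remark}

\begin{remark}
Without a side channel we may let $k\to\infty$. For degradable $\cN$ and all $\epsilon<1$ this gives
\[
 \log N_E(n,\epsilon)\le nQ^{(1)}(\cN)+\Delta_n\Bigl(\log\frac1{1-\epsilon^2}\Bigr).
\]
Thus Theorem~\ref{thm:Q} contains Eq.~\eqref{eq:MW}, and also the known exponential strong converse for degradable channels~\cite{Kondra}. The order $\sqrt n$ is necessary here for dephasing channels when $\epsilon^2>\frac12$~\cite{TBR}. For unassisted codes over a channel whose capacity is below $\Qss$, the rate bound of~\cite{CT,BT} is the better one.
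\end{remark}

\section{Pretty strong converse for the private capacity}
\label{sec:private}

\begin{theorem}\label{thm:P}
Let $\cN:\cL(A)\to\cL(B)$ be any finite-dimensional channel, with $\ell=\log|A|\ge1$, and put $\nu=\epsilon^2+\delta^2$. Then for every $n$,
\begin{align}
 \log M_2(n,\epsilon,\delta)&\le n\Pss(\cN)+\Delta_n\Bigl(\log\frac2{1-2\nu}\Bigr)
   &&\text{if }\nu<\tfrac12,\label{eq:P1}\\
 \log M_2(n,\epsilon,\delta)&\le2n\Qss(\cN)+2\Delta_n\Bigl(\log\frac2{1-\nu}\Bigr)
   &&\text{if }\nu<1.\label{eq:P2}
\end{align}
\end{theorem}

The region $\nu<\frac12$ strictly contains the region $\epsilon+2\delta<1/\sqrt2$ of~\cite{MW}. Both rates in the theorem can be attained.

\begin{corollary}\label{cor:P}
For every finite-dimensional channel $\cN$ and $0<\epsilon,\delta\le1$,
\[
 \lim_{n\to\infty}\frac1n\log M_{\mathrm{ss}}(n,\epsilon,\delta)=
 \begin{cases}
  \Pss(\cN)&\text{if }\epsilon^2+\delta^2<\frac12,\\
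  2\Qss(\cN)&\text{if }\frac12<\epsilon^2+\delta^2<1,\\
  \infty&\text{if }\epsilon^2+\delta^2\ge1.
 \end{cases}
\]
For degradable $\cN$ the first two values are $Q^{(1)}(\cN)$ and $2Q^{(1)}(\cN)$.
\end{corollary}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:P}]
We first note that for a unit vector $\psi=\Pi\psi$ and any vectors $u,w$,
\begin{equation}\label{eq:two-close}
 2\re\ip{w}{\Pi u}\ge1-\|\psi-u\|^2-\|\psi-w\|^2 .
\end{equation}
Indeed, replacing $u,w$ by $\Pi u,\Pi w$ keeps the left side and does not decrease the right side. After this replacement, the difference of the two sides is $\|\psi-u-w\|^2$.

Consider a code of size $M$ for $\cN^{\ox n}\ox\cM$. Dilate a $2$-extension of $\cM$ to an isometry $W$ with output $SS'K_1$. Purify $\rho_x$ using a system $K_0$ with $|K_0|\ge|E^nS|$, apply $U^{\ox n}\ox W$, and call the resulting unit vector $\varphi_x$. Set
\[
 K=K_0K_1,\qquad\psi=M^{-1/2}\sum_x\ket x\ox\varphi_x .
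\]
The isometry $W$ is a Stinespring dilation of $\cM$ whether we regard $S$ or $S'$ as the output. Moreover, taking $K_1$ away from the eavesdropper does not decrease fidelities. So the conditions~\eqref{eq:private-def} hold for each of the two cuts
\[
 B^nS:E^nS'\qquad\text{and}\qquad B^nS':E^nS .
\]

Let $\sB:\sE$ be either cut. By Uhlmann's theorem there are unit vectors $\theta_x\in K\sB\sE$, all with the same reduction to $\sE$, such that $\theta=M^{-1/2}\sum_x\ket x\ox\theta_x$ satisfies $c:=\ip\psi\theta\ge\sqrt{1-\delta^2}$. Let $\Lambda=\sum_x\proj x\ox\Lambda_x$, acting on $X\sB$. Then
\begin{equation}\label{eq:close}
 \|\psi-c\theta\|^2=1-c^2\le\delta^2,\qquad\ip\psi{(\1-\Lambda)\psi}\le\epsilon^2,
\end{equation}
the second by concavity of the square root. The vector $c\Lambda\theta$ has norm at most $1$. It lies in $M^{-1/2}\cC(\sB:\sE)$, as we see by taking $D_x=c\Lambda_x$. Furthermore,
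\[
 \psi-c\Lambda\theta=(\1-\Lambda)\psi+\Lambda(\psi-c\theta),
\]
and the row operator $(\sqrt{\1-\Lambda},\sqrt\Lambda)$ is a contraction. Hence
\[
 \|\psi-c\Lambda\theta\|^2\le\|\sqrt{\1-\Lambda}\,\psi\|^2+\|\sqrt\Lambda(\psi-c\theta)\|^2\le\nu .
\]
Let $u$ and $w$ be the vectors $c\Lambda\theta$ for the first and the second cut. Eq.~\eqref{eq:two-close} and Proposition~\ref{prop:overlap} give
\[
 \tfrac12(1-2\nu)\le M^{-s}\,2^{n(s\Pss(\cN)+29s^2\ell^2)},
\]
where we used $\Qss\le\Pss$ in case $|K|=1$. By Eq.~\eqref{eq:optimize}, this proves Eq.~\eqref{eq:P1}.

For Eq.~\eqref{eq:P2} we use only the reliability of the first cut and the privacy of the second. Adjoin a copy $X'$ of $X$ and put $S''=S'KX'$, so that no purifying system remains outside the cuts. With $\Lambda$ from the first cut, and $c,\theta_x$ from the second, define
\[
 \widetilde\psi=M^{-1/2}\sum_x\ket x^X\ket x^{X'}\varphi_x,\qquad
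 u=\Lambda\widetilde\psi,\qquad
 w=cM^{-1/2}\sum_x\ket x^X\ket x^{X'}\theta_x .
\]
Both $u$ and $w$ have norm at most $1$. By Eq.~\eqref{eq:close}, $\|\widetilde\psi-u\|\le\epsilon$ and $\|\widetilde\psi-w\|\le\delta$.

We have $u\in\cC(B^nS:E^nS'')$, because $u_x=\Lambda_x\widetilde\psi_x$ and $\widetilde\psi_x^{E^nS''}\le\widetilde\psi^{E^nS''}$. We also have $w\in M^{-1/2}\cC(B^nS'':E^nS)$, by taking the operators $c\proj x^{X'}$ and the vectors $\ket x^{X'}\theta_x$ in Definition~\ref{def:C}. Now Proposition~\ref{prop:overlap} applies with $R=\Qss(\cN)$, $a=1$ and $b=M^{-1/2}$:
\[
 \tfrac12(1-\nu)\le M^{-s/2}\,2^{n(s\Qss(\cN)+29s^2\ell^2)}.
\]
Eq.~\eqref{eq:optimize} with $G=\frac12\log M-n\Qss(\cN)$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:P}]
The upper bounds are Theorem~\ref{thm:P}. Rates below $\Pss(\cN)$ are achievable by wiretap coding for $\cN\ox\cM$, and the infinite case is the second example of Section~\ref{sec:converses}. It remains to achieve any $r<2\Qss(\cN)$ when $\epsilon^2+\delta^2>\frac12$.

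By Lemma~\ref{lem:formula}, there is a state of $CAS$, where $C$ denotes the reference system, whose image under $U$ satisfies $H(C|ES)-H(C|BS)>r$. Apply a uniformly random Weyl unitary to $C$, with label $Y$, and put $Z=CS$. Then
\[
 I(Y:BZ)=\log|C|-H(C|BS),\qquad I(Y:EZ)=\log|C|-H(C|ES).
\]
Call the rotated states $\omega_y$, and apply wiretap coding to the ensemble of product states $\omega_y^{BZ}\ox\omega_y^{EZ}$. We obtain at least $2^{nr}$ states $\rho_x$ of $A^nZ^n$ with two properties. First, $x$ can be decoded from $B^nZ^n$ with probabilities $p_x$ whose average tends to $1$. Second, the average trace distance of $\rho_x^{E^nZ^n}$ from a state $\sigma^{E^nZ^n}$ tends to $0$.

Choose $t\in(0,1)$ with $1-2\delta^2<t<2\epsilon^2$. To send $x$, prepare $\rho_x$ and the state $\tau_x$ of Eq.~\eqref{eq:tau}. Put $A^n$ into $\cN^{\ox n}$, and put $Z^n$ and $\tau_x$ into the two inputs of a random swap channel. The receiver is correct with probability at least
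\[
 \tfrac12p_x+\tfrac12(1-t)\ge(1-\tfrac t2)\,p_x .
\]
So the squared error is at most $t/2+o(1)$.

The eavesdropper's state is, up to a vanishing average trace distance,
\[
 \tfrac12\sigma^{E^nZ^n}\oplus\tfrac12\sigma^{E^n}\ox\tau_x
 \ \ge\ \tfrac12\sigma^{E^nZ^n}\oplus\tfrac t2\sigma^{E^n}\ox\proj*
 \ =:\ \tfrac{1+t}2\,\widetilde\sigma,
\]
where $\widetilde\sigma$ is a state independent of $x$. The fidelity is monotone in each argument, and $|F(\rho,\widetilde\sigma)-F(\rho',\widetilde\sigma)|\le\|\rho-\rho'\|_1^{1/2}$. So the squared privacy is at most $(1-t)/2+o(1)$. By the choice of $t$, both requirements are met for large $n$.
\end{IEEEproof}

\section{Proof of the overlap bound by complex interpolation}
\label{sec:overlap}
We need two lemmas, both proved in the appendix. The first already gives Proposition~\ref{prop:overlap} for $s=1$, with $\ell$ in place of $R+29\ell^2$.

\begin{lemma}\label{lem:pairing}
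Let all systems be arbitrary.
\begin{enumerate}
\item[(a)] If $v\in\cC(\sB:\sE)$ and $w\in\cC(\sE:\sB)$, then $|\ip wv|\le1$.
\item[(b)] If $v\in\cC(BS:ES')$ and $w\in\cC(BS':ES)$, and $\pi$ is a projector of rank $d$ on $B\ox E$, then $|\ip w{\pi v}|\le d$.
\end{enumerate}
\end{lemma}

To reach small $s$, we connect each unit vector $\chi$ to the sets $\cC(\sB:\sE)$ and $\cC(\sE:\sB)$ by an analytic curve. Put
\[
 \beta_x=\chi_x^\sB,\qquad\eta_x=\chi_x^\sE,\qquad\beta=\sum_x\beta_x,\qquad\eta=\sum_x\eta_x .
\]
For complex $z$, define the \emph{tilt} of $\chi$ across the cut $\sB:\sE$ by
\begin{equation}\label{eq:tilt}
 (T^z\chi)_x:=\bigl(\beta^{-z/2}\beta_x^{z/2}\ox\eta^{z/2}\eta_x^{-z/2}\bigr)\chi_x,
 \qquad
 \Omega\chi:=\frac{d}{dz}T^z\chi\Big|_{z=0}.
\end{equation}
Powers are taken on the support and vanish on the kernel. The maps $T^z$ and $\Omega$ are defined on unit vectors only. They are not linear, but they commute with multiplication by a phase.

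\begin{lemma}\label{lem:tilt}
For every unit vector $\chi$, the function $z\mapsto T^z\chi$ is entire and bounded on vertical strips, and $T^0\chi=\chi$. Moreover:
\begin{enumerate}
\item[(a)] For real $t$, we have $\|T^{it}\chi\|=1$, $T^{1+it}\chi\in\cC(\sB:\sE)$ and $T^{-1+it}\chi\in\cC(\sE:\sB)$.
\item[(b)] $\ip{T^{-s}\chi}{T^s\chi}=1$ for real $s$.
\item[(c)] $\ip\chi{\Omega\chi}=\frac{\ln2}2J(\sB:\sE)_\chi$.
\item[(d)] For fixed $0\le s<1$, every vector of $XK\sB\sE$ equals $c\,T^s\chi$ for some $c\ge0$ and some unit vector $\chi$.
\end{enumerate}
\end{lemma}

We use Hadamard's three-lines theorem in the following form. If an entire function $g$ is bounded on $0\le\re z\le1$, with $|g|\le1$ on $\re z=0$ and $|g|\le m$ on $\re z=1$, then $|g(z)|\le m^{\re z}$ in between.

The next lemma bounds the cost of one exchange. Its proof expands the overlap in $s$. The first-order term exceeds the single-letter value only when the vectors involved are not aligned, and in that case the zeroth-order term is smaller than $1$. The two effects balance at order $s^2$.

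\begin{lemma}[One exchange]\label{lem:step}
On $XKBESS'$, let $T_1^z$ be the tilt across $BS:ES'$, and $T_0^z$ the tilt across $ES:BS'$. With $R$ as in Proposition~\ref{prop:overlap}, for all unit vectors $\xi,\chi$ and $0\le s\le1$,
\[
 \bigl|\ip{T_0^{-s}\xi}{\pi\,T_1^s\chi}\bigr|\le2^{sR+29s^2\ell^2}.
\]
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: bounds from analyticity.} The function
\[
 g(z)=\ip{T_0^{-\bar z}\xi}{\pi\,T_1^z\chi}=\sum_{m\ge0}g_mz^m
\]
is entire and bounded on vertical strips. By Lemma~\ref{lem:tilt}(a), $|g|\le1$ on the imaginary axis. By the same lemma and Lemma~\ref{lem:pairing}(b), $|g|\le|A|$ on $\re z=1$. This bound also holds on $\re z=-1$, where we use Lemma~\ref{lem:pairing}(b) with $B\leftrightarrow E$ and $S\leftrightarrow S'$. Hence
\[
 |g(z)|\le2^{\ell|\re z|}\qquad\text{for }|\re z|\le1 .
\]
If $s\ell>\frac12$, this proves the lemma, since then $s\ell\le2s^2\ell^2$ and $R\ge0$. From now on assume $s\ell\le\frac12$.

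On the disc $|z|\le1/\ell$ we have $|g|\le2$, so Cauchy's estimate gives $|g_m|\le2\ell^m$. In particular,
\begin{equation}\label{eq:taylor}
 |g(s)-g_0-sg_1|\le2\sum_{m\ge2}(s\ell)^m\le4s^2\ell^2 .
\end{equation}
For unit vectors $\zeta,\zeta'$ and $i\in\{0,1\}$, define
\[
 \Theta(\zeta,\zeta')=\ip\zeta{\pi\,\Omega_1\zeta'}-\ip{\Omega_0\zeta}{\pi\zeta'},
 \qquad
 \Sigma_i(\zeta,\zeta')=\ip\zeta{\Omega_i\zeta'}-\ip{\Omega_i\zeta}{\zeta'}.
\]
Then $g_1=\Theta(\xi,\chi)$. We claim that
\begin{equation}\label{eq:commutator}
 |\Theta(\zeta,\zeta')|\le2\ell,\qquad|\Sigma_i(\zeta,\zeta')|\le1-|\ip\zeta{\zeta'}|^2 .
\end{equation}
The first inequality is the bound on $g_1$, which holds for every pair of unit vectors. For the second, note that $\Sigma_i(\zeta,\zeta')=h'(0)$ for $h(z)=\ip{T_i^{-\bar z}\zeta}{T_i^z\zeta'}$. By Lemmas~\ref{lem:pairing}(a) and~\ref{lem:tilt}(a) and the three-lines theorem, $|h|\le1$ on the unit disc. The Schwarz--Pick inequality $|h'(0)|\le1-|h(0)|^2$ proves the claim.

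\emph{Step 2: the first-order coefficient.} Write
\[
 \chi=p\,\omega+p'\chi^\perp,\qquad\xi=q\,\omega+q'\xi^\perp,
\]
with unit vectors satisfying $\pi\omega=\omega$, $\pi\chi^\perp=0$ and $\xi^\perp\perp\omega$. After changing the phase of $\xi$, all four coefficients are non-negative, and $p^2+p'^2=q^2+q'^2=1$. If $p=0$, let $\omega$ be any unit vector fixed by $\pi$. If $p'$ or $q'$ vanishes, omit the corresponding terms below.

We have $g_0=pq$. Let $\kappa=\Theta(\omega,\omega)$. By Lemma~\ref{lem:tilt}(c),
\[
 \kappa=\frac{\ln2}2\bigl[J(BS:ES')_\omega-J(ES:BS')_\omega\bigr].
\]
So Eq.~\eqref{eq:commutator} and Lemma~\ref{lem:formula} give
\begin{equation}\label{eq:kappa}
 -2\ell\le\kappa\le R\ln2 .
\end{equation}

Consider the vector $y=\pi\,\Omega_1\chi-p\,\Omega_0\omega$. Since $\pi\chi=p\,\omega$, every unit vector $\zeta$ satisfies
\[
 \Theta(\zeta,\chi)=\ip\zeta y+p\,\Sigma_0(\zeta,\omega).
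\]
Maximizing over $\zeta$ and using Eq.~\eqref{eq:commutator} shows $\|y\|\le2\ell+1$. Taking $\zeta=\xi$ then gives
\begin{equation}\label{eq:first}
 |g_1-q\ip\omega y|\le q'(2\ell+1)+q'^2\le4\ell q'.
\end{equation}
Next, as the numbers $\ip\omega{\Omega_i\omega}$ are real,
\begin{align*}
 \ip\omega y&=\ip{\Omega_1\omega}\chi+\Sigma_1(\omega,\chi)-p\ip\omega{\Omega_0\omega}\\
 &=p\kappa+p'\ip{\Omega_1\omega}{\chi^\perp}+\Sigma_1(\omega,\chi).
\end{align*}
Because $\pi\omega=\omega$ and $\pi\chi^\perp=0$, we have $\ip{\Omega_1\omega}{\chi^\perp}=\Theta(\omega,\chi^\perp)-\Sigma_1(\omega,\chi^\perp)$. Hence Eq.~\eqref{eq:commutator} implies
\begin{equation}\label{eq:second}
 |\ip\omega y-p\kappa|\le p'(2\ell+1)+p'^2\le4\ell p'.
\end{equation}
Combining Eqs.~\eqref{eq:first} and~\eqref{eq:second}, and using $q'^2+q^2p'^2=1-g_0^2$, we get
\[
 |g_1-g_0\kappa|\le4\ell(q'+qp')\le4\sqrt2\,\ell\sqrt{1-g_0^2}.
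\]

\emph{Step 3: balancing the terms.} By Eq.~\eqref{eq:kappa} and $s\ell\le\frac12$, we have $0\le1+s\kappa\le1+sR\ln2$. With the Cauchy--Schwarz inequality in the second line,
\begin{align*}
 |g_0+sg_1|&\le g_0(1+sR\ln2)+4\sqrt2\,s\ell\sqrt{1-g_0^2}\\
 &\le\sqrt{(1+sR\ln2)^2+32s^2\ell^2}\\
 &\le1+sR\ln2+16s^2\ell^2 .
\end{align*}
Adding Eq.~\eqref{eq:taylor} yields $|g(s)|\le1+sR\ln2+20s^2\ell^2$. The lemma follows from $1+x\le e^x$ and $20/\ln2<29$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:overlap}]
By continuity we may assume $s<1$. For $j=0,\dots,n$, let $T_j^z$ be the tilt across the cut
\[
 B_1\cdots B_jE_{j+1}\cdots E_nS\ :\ E_1\cdots E_jB_{j+1}\cdots B_nS'.
\]
Let $\pi_j$ be the copy of $\pi$ on $B_jE_j$. Put $v_n=u$ and $v_{j-1}=\pi_jv_j$, so that $v_0=\Pi u$. By Lemma~\ref{lem:tilt}(d) and~(b), there are unit vectors $\chi_j$ and numbers $c_j\ge0$ with
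\[
 v_j=c_j\,T_j^s\chi_j,\qquad c_j=\ip{T_j^{-s}\chi_j}{v_j}.
\]
The cuts $j$ and $j-1$ differ only by the exchange of $B_j$ and $E_j$. So Lemma~\ref{lem:step} applies, with the systems of the other channel uses absorbed into $S$ and $S'$:
\[
 c_{j-1}=c_j\ip{T_{j-1}^{-s}\chi_{j-1}}{\pi_jT_j^s\chi_j}\le c_j\,2^{sR+29s^2\ell^2}.
\]

It remains to treat the two ends. The function $z\mapsto\ip{T_n^{-\bar z}\chi_n}u$ has modulus at most $1$ on $\re z=0$. By Lemmas~\ref{lem:tilt}(a) and~\ref{lem:pairing}(a), it has modulus at most $a$ on $\re z=1$. Thus $c_n\le a^s$. Since $B^nS':E^nS$ is the cut $0$ reversed, the same argument for $z\mapsto\ip w{T_0^z\chi_0}$ gives $|\ip w{T_0^s\chi_0}|\le b^s$. Altogether,
\[
 |\ip w{\Pi u}|=c_0\,|\ip w{T_0^s\chi_0}|\le(ab)^s\,2^{n(sR+29s^2\ell^2)},
\]
as claimed.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}
Once symmetric side channels are free, the pretty strong converse holds for every finite-dimensional channel, and its threshold $1/\sqrt2$ is exact. The rate is $\Qss$ at every positive error below the threshold, and infinite from the threshold on. Private communication has two thresholds, with the rate $2\Qss$ between them.

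The channel uses need not be identical. For $\cN_1\ox\dots\ox\cN_n$, the proofs of Theorems~\ref{thm:Q} and~\ref{thm:P} go through with $n\Qss$, $n\Pss$ and $n\ell^2$ replaced by the corresponding sums over the uses.

We leave three questions open. We have not determined the private rate on the circle $\epsilon^2+\delta^2=\frac12$. For $k\ge3$, we have not determined the rate of a general channel with $k$-extendible assistance when $\epsilon^2\le1-2/k$. Finally, our constants are not optimized, and we do not identify the exact second-order term.

\medskip
\textbf{Note on related work.}
Several ingredients have precedents. For $|K|=1$ and $0<s<1$, the map $T^{-s}$ undoes, up to normalization, the tilting that Cheng and Tomamichel~\cite{CT} associate with the optimizers of the sandwiched R\'enyi conditional entropy. Tilted ensembles for private communication appear in~\cite{CHT}. The projector onto the Stinespring image is central in~\cite{CT,BT}, and Eq.~\eqref{eq:test} is a version of~\cite[Lemma~1(ii)]{BT}. Overlaps between different placements of a decoder drive the proof in~\cite{Kondra}. Bounding a sum of tests by their pairwise overlaps is familiar from monogamy games~\cite{TFKW}, and changing one channel use at a time from~\cite{LS}.

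The bounds~\eqref{eq:commutator} are commutator estimates of the kind introduced by Rochberg and Weiss~\cite{RW}. Lemma~\ref{lem:tilt}(d) is modelled on the maps between unit spheres of interpolation spaces~\cite{Daher}. The new step is Lemma~\ref{lem:step}, which compares two different cuts with an error independent of every dimension except $|A|$.

For an anti-degradable channel used on its own, a pretty strong converse for the quantum capacity is in~\cite{KDWW}, and a converse for the private capacity at large error and privacy parameters is in~\cite{KH}. The wiretap code in the proof of Corollary~\ref{cor:P} follows the quantum one-time pad of Brand\~ao and Oppenheim~\cite{BO}, who connected its rate with symmetric side channels.

\appendix[Proofs of lemmas]

\begin{IEEEproof}[Proof of Lemma~\ref{lem:pairing}]
(a) In Definition~\ref{def:C} we may take $\widetilde\sB=\sB$. Indeed, write $D_x=(D_xD_x^\dagger)^{1/2}V_x$ with a partial isometry $V_x$, and note that $(V_x\theta_x)^\sE\le\theta_x^\sE$.

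So let $v_x=D_x\theta_x$ and $w_x=D_x'\theta_x'$, where $D_x$ acts on $\sB$, $D_x'$ acts on $\sE$, $\theta_x^\sE\le\sigma$ and $(\theta_x')^\sB\le\sigma'$. Operators on $\sB$ commute with operators on $\sE$, so
\[
 |\ip{w_x}{v_x}|=|\ip{D_x^\dagger\theta_x'}{D_x'^\dagger\theta_x}|
 \le\sqrt{\tr\sigma'D_xD_x^\dagger}\,\sqrt{\tr\sigma D_x'D_x'^\dagger}.
\]
By Cauchy--Schwarz, the sum over $x$ is at most $1$.

(b) It suffices to treat $\pi=\proj\varphi$ for a unit vector $\varphi$, with Schmidt decomposition $\sum_i\sqrt{\mu_i}\ket i^B\ket i^E$. Let $v^{(i)}=\bra i^B\bra i^Ev$. Its components are
\[
 v^{(i)}_x=\bigl(\bra i^BD_x\bigr)\bigl(\bra i^E\theta_x\bigr).
\]
Here $\sum_x\bra iD_xD_x^\dagger\ket i\le\1^S$. The reduction of $\bra i^E\theta_x$ to $S'$ is at most $\bra i\sigma\ket i$, and the traces $p_i=\tr\bra i\sigma\ket i$ sum to at most $1$. Thus $v^{(i)}\in\sqrt{p_i}\,\cC(S:S')$. In the same way, $w^{(j)}\in\sqrt{q_j}\,\cC(S':S)$ with $\sum_jq_j\le1$. By part~(a),
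\[
 |\ip w{\pi v}|\le\sum_{i,j}\sqrt{\mu_i\mu_j}\,|\ip{w^{(j)}}{v^{(i)}}|
 \le\Bigl(\sum_i\sqrt{\mu_ip_i}\Bigr)\Bigl(\sum_j\sqrt{\mu_jq_j}\Bigr),
\]
and each factor is at most $1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:tilt}]
By spectral decomposition, $T^z\chi$ is a finite sum of terms $e^{rz}v$ with real $r$ and fixed vectors $v$. So it is entire and bounded on vertical strips. The vector $\chi_x$ lies in $K\ox\operatorname{supp}\beta_x\ox\operatorname{supp}\eta_x$, and these supports are contained in those of $\beta$ and $\eta$. Hence $T^0\chi=\chi$.

(a) For $z=it$, each power in Eq.~\eqref{eq:tilt} is unitary on a subspace containing the vector it acts on. So the norm is preserved. For $z=1+it$, put
\[
 D_x=\beta^{-z/2}\beta_x^{z/2},\qquad\theta_x=\eta^{z/2}\eta_x^{-z/2}\chi_x .
\]
Then $\sum_xD_xD_x^\dagger=\beta^{-z/2}\beta\,\beta^{-\bar z/2}\le\1$, and $\theta_x^\sE=\eta^{z/2}\eta_x^0\,\eta^{\bar z/2}\le\eta$. Thus $T^z\chi\in\cC(\sB:\sE)$. Reversing the cut replaces $z$ by $-z$ in Eq.~\eqref{eq:tilt}, which gives the remaining assertion.

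(b) The entire function $\ip{T^{-\bar z}\chi}{T^z\chi}$ equals $1$ on the imaginary axis by~(a), hence everywhere.

(c) Differentiating Eq.~\eqref{eq:tilt}, we find
\[
 2\ip\chi{\Omega\chi}=\sum_x\tr\beta_x(\ln\beta_x-\ln\beta)-\sum_x\tr\eta_x(\ln\eta_x-\ln\eta).
\]
The right side is $(\ln2)\,[H(X|\sE)-H(X|\sB)]$ for the measured state, which equals $(\ln2)\,J(\sB:\sE)_\chi$.

(d) We first show that $T^s\chi$ is jointly continuous in $\chi$ and $s\in[0,1)$. Some care is needed because supports can jump. Suppose that $\rho_m\to\rho$ are positive semidefinite operators, that $v_m\to v$, and that $v=\rho y$ for some vector $y$. Then for real $t$,
\[
 \rho_m^{it}v_m=\rho_m^{it}(v_m-\rho_my)+\rho_m^{1+it}y\ \longrightarrow\ \rho^{1+it}y=\rho^{it}v,
\]
because $\|\rho_m^{it}\|\le1$ and $r\mapsto r^{1+it}$ is continuous on $[0,\infty)$. Apply this in turn to the four powers in Eq.~\eqref{eq:tilt}. It follows that $\chi_m\to\chi$ implies $T^{it}\chi_m\to T^{it}\chi$ for every real $t$.

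Vectors in $\cC(\sB:\sE)$ or $\cC(\sE:\sB)$ have norm at most $\sqrt{|X|}$. By~(a) and the three-lines theorem, $\|T^z\chi_m\|\le\sqrt{|X|}$ for $|\re z|\le1$. By Vitali's theorem, convergence on the imaginary axis therefore implies $T^z\chi_m\to T^z\chi$ locally uniformly on $|\re z|<1$. This proves joint continuity.

By~(b), $T^r\chi\ne0$ for real $r$. So the maps $\chi\mapsto T^r\chi/\|T^r\chi\|$, for $0\le r\le s$, form a homotopy of self-maps of the unit sphere that starts at the identity. A continuous self-map of a sphere that misses a point is homotopic to a constant, whereas the identity of a finite-dimensional sphere is not. Hence the map for $r=s$ is onto, which is~(d).
\end{IEEEproof}

\end{document}
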